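# Lower bounds for auxiliary space preconditioners on surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's preconditioners for the Laplace–Beltrami operator rest on two reductions: from linear elements on a $d$-dimensional hypersurface to a reference polyhedron, and from Crouzeix–Raviart (CR) and discontinuous Galerkin (DG) elements to linear elements. This work shows how both deteriorate when their geometric assumptions are removed. We consider additive preconditioners with a local smoother, an auxiliary space at most $s$ times as large as the original one, and an arbitrary transfer matrix with at most $s$ nonzeros per row on average. All meshes are shape regular.

For $d\ge3$, a fixed reference polyhedron, $s$ above a constant, and bounded-valence meshes with $N$ elements, the best attainable condition number is $\exp(N2^{-\Theta(s)})$ in the worst case, up to powers of $N$. For $d=2$ and fixed $s$, on triply periodic surfaces of genus $g$, every bounded-valence reference mesh of genus $g_0$ gives at least a small power of $g/(g_0+1)$. On meshes of vertex valence $N_0$, the worst-case condition number of the additive two-level CR and DG methods is $\Theta(N_0^2)$ for $d=2$ and $\exp\Theta(N_0)$ for $d\ge3$. In the latter case, no transfer with fixed $s$ avoids exponential growth.

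**AMS subject classifications.** 65N30, 65N55, 65F08

## 1. Introduction

Finite element systems on triangulated surfaces are large and ill conditioned, and the meshes behind them are not nested. Multigrid methods for such systems were analyzed in [4, 11]. An alternative is the auxiliary space method [15, 18], which moves the residual to a space where a fast solver is available. On Euclidean domains it covers general shape-regular grids [8] as well as DG discretizations [7].

Li [12] developed this approach on a closed polyhedral hypersurface $\mathcal M_h\subset\mathbb R^{d+1}$. Linear elements are preconditioned from a reference polyhedron $\mathcal M_0$ under two global assumptions.

- **A1.** $\mathcal M_h$ is a bi-Lipschitz image of $\mathcal M_0$.
- **A2.** Its mesh $\mathcal T_h$ is the image of a nested shape-regular refinement of $\mathcal M_0$.

The CR and DG methods are then reduced to linear elements under a Poincaré inequality and three local assumptions.

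- **A3.** $\mathcal T_h$ is shape regular.
- **A4.** The valence of each vertex, that is, the number of elements containing it, is at most $N_0$.
- **A5.** Any two elements sharing a face form, up to scaling, a uniformly bi-Lipschitz image of a flat pair.

This leaves two questions. Could a better transfer operator make the first reduction work under the local assumptions as well? And is A4, which follows from A3 on Euclidean domains but not on surfaces, needed for the second?

In this work we study all preconditioners of the form
$$B=S+\Pi\widehat B\Pi^T,\tag{1.1}$$
where $S$ is a local smoother, $\widehat B$ is an exact or spectrally equivalent auxiliary solver, and $\Pi$ has at most $s$ nonzeros per row on average (Definition 2.3). The matrix $\Pi$ need not come from a map between surfaces, be local, or preserve constants. The worst-case condition numbers on meshes with $N$ elements are as follows.

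| Reduction | $d=2$ | $d\ge3$ |
|---|---|---|
| Linear elements to a fixed reference, best choice of (1.1), under A3–A5 | at least $c_sN^{\theta(s)}$ (Theorem 3.6) | $\exp(N2^{-\Theta(s)})$ up to powers of $N$, for $s\ge s_0$ (Theorems 3.2, 3.3) |
| CR or DG to linear elements, additive two-level method, under A3 and A5 | $\Theta(N_0^2)$ (Theorem 4.2) | $\exp\Theta(N_0)$ (Theorem 4.2) |

For $d\ge3$, even a polynomial bound therefore requires $\Omega(N\log N)$ nonzeros when the reference is fixed, or $\Omega(N/\log N)$ reference faces when $s$ is fixed. For $d=2$ and fixed $s$, a uniform bound requires a reference whose genus is proportional to that of the surface. Theorem 4.3 extends the exponential dependence on $N_0$ to all transfers with fixed $s$.

Two-sided estimates are known for two-level methods with a given coarse space [21]. We know of no earlier lower bound that ranges over reference surfaces and transfers, or that identifies the dependence on the valence. Our necks are discrete versions of the classical dumbbell [5]. We use the Sobolev argument of Bank and Scott [2], and our count of nonzeros is in the spirit of Pippenger's bound for superconcentrators [16]. Other borrowed tools are credited where they appear.

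Section 2 sets up the class of preconditioners. Section 3 treats linear elements, Section 4 treats the CR and DG methods, and Section 5 discusses the scope of the results.

## 2. Abstract framework

Let $A$ be an $n\times n$ symmetric positive semi-definite (SPSD) matrix whose kernel is spanned by the constant vector $\mathbf 1$. We write $|v|_A^2=v^TAv$, or $\|v\|_A^2$ for a definite matrix. For a vector, $\|v\|$ is the Euclidean norm and $\|v\|_X$ is the norm of its restriction to an index set $X$.

### 2.1. Condition numbers

For an SPSD matrix $B$, let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme values of $r^TBr/r^TA^+r$ over nonzero $r\perp\mathbf 1$. As in [12], $\kappa(BA)=\lambda_{\max}/\lambda_{\min}$, and we set $\kappa(BA)=\infty$ if $\lambda_{\min}=0$. We use the fictitious space lemma [15] in its two-sided form.

**Lemma 2.1.**

1. *If $\Phi\Phi^T\le B$, then $|\Phi\xi|_A^2\le\lambda_{\max}\|\xi\|^2$ for all $\xi$.*
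2. *If $r\perp\mathbf 1$, then $\lambda_{\min}(r^Tv)^2\le (r^TBr)\,|v|_A^2$ for all $v$.*
3. *If $B=\Phi\Phi^T$, then $\lambda_{\min}^{-1}$ is the least $C$ such that every $v$ equals some $\Phi\xi$ up to a constant vector, with $\|\xi\|^2\le C|v|_A^2$.*

*Proof.* The numbers $\lambda_{\min},\lambda_{\max}$ are the extreme eigenvalues of $A^{1/2}BA^{1/2}$ on $\mathbf 1^\perp$. Items 1 and 3 express this through the singular values of $A^{1/2}\Phi$. Item 2 follows from $(r^Tv)^2\le(r^TA^+r)|v|_A^2$. ∎

The next lemma shows that weakly coupled clusters force $B$ to have many factors of large support. We say that a vector *covers* a set if it has no zero there.

**Lemma 2.2.** *Let $X_1,\dots,X_p$ be disjoint nonempty index sets. Assume*

- *$|v_x-v_y|^2\le R|v|_A^2$ for all $v$ whenever $x,y$ lie in the same $X_l$;*
- *for each $l$, some $u_l$ equals $1$ on $X_l$, equals $0$ on the other sets, and has $|u_l|_A^2\le\eta$.*

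*If $B=\sum_i\phi_i\phi_i^T$ and at most $p-2$ of the $\phi_i$ cover one of the sets, then $\kappa(BA)\ge(np^2R\eta)^{-1}$.*

*Proof.* Pick $x_l\in X_l$ for each $l$. Some nonzero $r$ supported on these $p$ points is orthogonal to $\mathbf 1$ and to all covering vectors. Normalize it so that $\|r\|_\infty=1$, attained at $x_l$.

Every other $\phi_i$ has a zero in each set, so $(r^T\phi_i)^2\le p^2R|\phi_i|_A^2$. Since $\sum_i|\phi_i|_A^2=\operatorname{tr}(BA)\le n\lambda_{\max}$, we get $r^TBr\le np^2R\lambda_{\max}$. Now apply Lemma 2.1(2) with $v=u_l$. ∎

### 2.2. Sparse auxiliary space preconditioners

Throughout, $d\ge2$ and $\mathcal M_h\subset\mathbb R^{d+1}$ is a closed, connected, embedded combinatorial $d$-manifold with $N$ simplices. We write $h_\tau$ for the diameter of an element and $h$ for the mesh size function. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\simeq$ depend only on $d$, shape regularity, and the DG penalty parameter.

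For a piecewise linear $v$ and a face $e=\tau\cap\tau'$, let $Q_h[v]$ be the mean jump across $e$, and put
$$|v|_e^2=\|\nabla v\|_{L^2(\tau)}^2+\|\nabla v\|_{L^2(\tau')}^2+h_e^{-1}\|Q_h[v]\|_{L^2(e)}^2.$$
The DG space consists of all piecewise linear functions, the CR space of those with $Q_h[v]=0$, and $V_h$ of the continuous ones. Their Laplace–Beltrami stiffness matrices in the nodal bases are $\mathbb A_h$, $\mathcal A_h$ and $A_h$. Here $\mathbb A_h$ is the interior penalty matrix of [12] with a fixed, sufficiently large penalty.

Each of the three satisfies $|v|_A^2\simeq\sum_e|v|_e^2$. For $\mathbb A_h$ this uses only elementwise trace inequalities, so it does not need A4. Scaling on each element and the Cauchy–Schwarz inequality give
$$\big|v|_\tau(x)-v|_{\tau'}(x')\big|^2\lesssim p\,\delta^{2-d}\sum_{e\text{ crossed}}|v|_e^2\qquad(x\in\tau,\ x'\in\tau')\tag{2.1}$$
whenever $\tau\ne\tau'$ are joined through faces by a path of $p$ distinct elements of diameter at least $\delta$.

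A dilation multiplies these matrices by a scalar. We therefore shrink each example at the end, until its continuous and discrete Poincaré constants are at most one. Let a superscript $1$ denote addition of the mass matrix. Then $r^TA^+r\simeq r^T(A^1)^{-1}r$ for $r\perp\mathbf 1$, so $\kappa(BA)\lesssim\kappa(BA^1)$. Thus all our lower bounds also hold for $-\Delta u+u=f$.

**Definition 2.3.** Let $A$ be one of the three matrices, of order $n$. Let $\widehat A$ be the stiffness plus mass matrix of linear elements on an auxiliary $d$-dimensional mesh. For an integer $s\ge1$, the preconditioner (1.1) is *$s$-sparse* if

- $\Pi$ has at most $sn$ columns and at most $sn$ nonzeros;
- $\widehat B$ is symmetric positive definite and $\kappa(\widehat B\widehat A)\le s$;
- $S_0\le S\le sS_0$ with $S_0=\sum_zS_z$, where $z$ runs over the vertices of $\mathcal T_h$, and $S_z$ is SPSD and involves only unknowns of elements within $s$ edges of $z$.

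For $s$ above a constant, this includes the preconditioners of [12, Theorems 3.1, 4.2, 4.5] with uniform auxiliary solvers and Jacobi smoothing. It also allows vertex patch smoothers. After a rescaling of $\Pi$, the matrix $B$ lies between $B_0$ and $sB_0$, where
$$B_0=S_0+\Pi\widehat A^{-1}\Pi^T.\tag{2.2}$$
Hence $\kappa(BA)\ge\kappa(B_0A)/s$.

## 3. Linear nodal elements and reference surfaces

### 3.1. Chains of beads

Let $m\ge2$ be a power of two, let $\ell$ be a positive multiple of four, and put $\ell'=\ell+40$. The *beads* are the boxes
$$[(i-1)\ell'+1,\ i\ell'-1]\times[-20,20]^{d-1}\times[1,2],\qquad1\le i\le m.$$
Beads $i$ and $i+1$ will be joined by a *neck* of depth
$$k_i=\ell\,(1+\operatorname{ord}_2i),$$
where $2^{\operatorname{ord}_2i}$ is the largest power of two dividing $i$. Note that $\sum_{i<m}k_i\le2m\ell$.

Necks are described in coordinates $(q,t)\in\mathbb R^d\times(-\infty,0]$, with $q=(q_1,q')$. Let $u(t)$ be the piecewise linear interpolant of $2^{-t}$ at the integers, and set
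$$\Psi(q,t)=(q,1)/u(t).$$
This is a homeomorphism onto $\{0<x_{d+1}\le1\}$ with $\Psi(q,t-1)=\Psi(q,t)/2$. It is projective between consecutive integer levels, so there it maps simplices to simplices.

The $i$th neck is the closure of $z_i+\Psi(K)$, where $z_i=(i\ell',0,\dots,0)$ and $K$ is a model solid of depth $k=k_i$. In this section $K$ is the U-shaped solid
$$K=\{|q_1|\le3,\ |q'|_\infty\le1,\ -k\le t\le0\}\setminus\{|q_1|<2,\ t>1-k\}.$$

The *chain* $\mathcal M_h$ is the boundary of the union of beads and necks. It is an embedded sphere. The boundaries of $K$ and of the beads consist of unit lattice cubes. We give them the Freudenthal triangulation, whose simplices are the coordinatewise increasing sequences of vertices of a cube, and map the neck meshes by $\Psi$. The meshes match at $t=0$. Up to similarity there are only finitely many pairs of adjacent elements, and valences are bounded. So A3–A5 hold with constants depending only on $d$.

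The chain has the following properties.

- **C1.** Each bead carries $\simeq\ell$ elements of diameter $\simeq1$. Neck $i$ carries $\simeq k_i$ elements, with $2^{-k_i}\lesssim h_\tau\lesssim1$. In particular $N\simeq n\simeq m\ell$. Any run of consecutive beads, with the necks between them, is connected through faces. No edge extends more than $13$ in the direction $x_1$.
- **C2.** For each $i<m$, the finite element space contains a function $\chi_i$ equal to $1$ on the first $i$ beads and to $0$ on the others, with $|\chi_i|_A^2\lesssim2^{-(d-2)k_i}$.

For C2 in $V_h$, take the value $1$ at vertices with $x_1\le i\ell'$ and $0$ elsewhere. This function varies only on $O(1)$ elements of diameter $\simeq2^{-k_i}$.

### 3.2. Hypersurfaces of dimension at least three

The next proposition applies to any auxiliary matrix that is close to its diagonal apart from a few directions.

**Proposition 3.1.** *Let $d\ge3$, and consider a chain and a discretization satisfying C1 and C2. There is a constant $C_0\ge2$ with the following property. Suppose $m\ge(n_0+1)C_0^s$ and $\ell\ge60s$. Suppose also that $\widehat D=\operatorname{diag}\widehat A$ satisfies $\widehat D\le\rho\widehat A$ on a subspace of codimension at most $n_0$, with $\rho\ge1$. Then every $s$-sparse preconditioner satisfies*
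$$\kappa(BA)\gtrsim\rho^{-1}N^{-5}\,2^{(d-2)\ell}.$$

*Proof.* Write $\widehat A^{-1}=G'+G$, where $G'$ and $G$ are the Galerkin solution operators on the given subspace and on its $\widehat A$-orthogonal complement. Then $\operatorname{rank}G\le n_0$ and $G'\le\rho\widehat D^{-1}$. Since $\widehat A\le(d+1)\widehat D$,
$$(d+2)^{-1}(\widehat D^{-1}+G)\le\widehat A^{-1}\le\rho(\widehat D^{-1}+G).$$
By (2.2) and $s\lesssim N$, it suffices to prove $\kappa(B'A)\gtrsim N^{-4}2^{(d-2)\ell}$ for
$$B'=S_0+\Pi\widehat D^{-1}\Pi^T+\Pi G\Pi^T=\sum_i\phi_i\phi_i^T.$$
Here each $\phi_i$ is supported in a smoother patch, is a multiple of a column of $\Pi$, or is one of at most $n_0$ further vectors. A patch has extent at most $26(s+1)<\ell$ in the direction $x_1$, so vectors of the first kind cover no bead.

For each $j\ge0$ with $2^j\le m/(2n_0+2)$, divide the beads into $p=m2^{-j}$ consecutive groups of $2^j$. Let $X_l$ be the set of unknowns on the beads of group $l$, so that $|X_l|\ge2^j\ell$. Necks inside a group have depth at most $j\ell$, and necks between groups have depth at least $(j+1)\ell$. By (2.1) and C2, the two assumptions of Lemma 2.2 hold with
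$$R\lesssim N2^{(d-2)j\ell},\qquad\eta\lesssim2^{-(d-2)(j+1)\ell},$$
where $u_l$ is a difference of two of the functions $\chi_0=0,\chi_1,\dots,\chi_m=1$. If for some $j$ at most $p-2$ vectors cover one of the $X_l$, that lemma gives the claim.

Otherwise, for every such $j$, at least $p-1-n_0\ge m2^{-j-1}$ columns of $\Pi$ have at least $2^j\ell$ nonzeros. Charge each of them $2^{j-1}\ell$. Summed over $j$, no column is charged more than its number of nonzeros. Thus
$$\operatorname{nnz}\Pi\ge\frac{m\ell}4\log_2\frac m{2n_0+2}\ge\frac{m\ell}4(s\log_2C_0-1).$$
As $n\simeq m\ell$, this exceeds $sn$ when $C_0$ is large enough, a contradiction. ∎

We can now prove the first main result. The reference mesh in it may be arbitrarily graded and need not be homeomorphic to $\mathcal M_h$.

**Theorem 3.2.** *Let $d\ge3$ and $s,n_0\ge1$. There are triangulated spheres $\mathcal M_h$ with arbitrarily large $N$, satisfying A3–A5 with constants depending only on $d$, for which the following holds. Let $\mathcal M_0$ have at most $n_0$ shape-regular simplicial faces, and let the auxiliary mesh be any conforming shape-regular refinement of it. Then every $s$-sparse preconditioner satisfies*
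$$\kappa(BA_h)\gtrsim N^{-7}\exp\Big(\frac{cN}{n_0C_0^s}\Big).$$

*Proof.* Take the chain with the least admissible $m$ and any $\ell\ge60s$, so that $N\simeq n_0C_0^s\ell$.

Suppose $\hat v$ has mean zero on every face $F$ of $\mathcal M_0$. The refinement of $F$ is flat and shape regular, so it has $N_F\lesssim sn$ elements. As in [2], the Hölder and Sobolev–Poincaré inequalities with $2^*=2d/(d-2)$ give
$$\sum_{\tau\subset F}h_\tau^{-2}\|\hat v\|_{L^2(\tau)}^2\lesssim\sum_{\tau\subset F}\|\hat v\|_{L^{2^*}(\tau)}^2\le N_F^{2/d}\|\hat v\|_{L^{2^*}(F)}^2\lesssim N_F^{2/d}\|\nabla\hat v\|_{L^2(F)}^2.$$
Also $\|\hat v\|_{\widehat D}^2\simeq\sum_\tau(1+h_\tau^{-2})\|\hat v\|_{L^2(\tau)}^2$. Hence Proposition 3.1 applies with $\rho\lesssim N^2$. ∎

For fixed $n_0$, the choice $\ell\simeq m$ gives $s\simeq\log N$ and $\kappa\gtrsim e^{c\sqrt N}$. For fixed $s$, the bound is superpolynomial whenever $n_0=o(N/\log N)$.

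The next theorem shows that the dependence on $N$ and $s$ has the right form. Its proof uses a maximum spanning tree, as Vaidya's preconditioner does [3].

**Theorem 3.3.** *Let $d\ge3$, fix $\mathcal M_0$, and let $s\ge s_0(\mathcal M_0)$. Every mesh satisfying A3 and A4 has an $s$-sparse preconditioner, based on a uniform refinement of $\mathcal M_0$, with*
$$\kappa(BA_h)\lesssim N^7\exp(CN2^{-s}).$$
*The constants also depend on $N_0$ and $\mathcal M_0$.*

*Proof.* We have $|v|_{A_h}^2\simeq\sum_{e=xy}w_e(v_x-v_y)^2$, summed over edges, with $w_e=|e|^{d-2}$. Edges sharing a vertex have comparable weights.

Start from singleton clusters, each its own root, and process the edges in order of decreasing weight. When an edge $e$ joins two clusters, call the smaller one $U_e$ and give the union the root of the other. Let $\alpha_e$ be the value of $v$ at the old root of $U_e$ minus its value at the new root. Telescoping gives
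$$v=\text{const}+\sum_e w_e^{1/2}\alpha_e\,\phi_e,\qquad\phi_e=w_e^{-1/2}\mathbf 1_{U_e}.$$
The union is connected by edges of weight at least $w_e$, and edges leaving $U_e$ have weight at most $w_e$. With $D=\operatorname{diag}A_h$ it follows that
$$w_e\alpha_e^2\lesssim n|v|_{A_h}^2,\qquad|\phi_e|_{A_h}^2\lesssim n,\qquad\|\phi_e\|_D^2\lesssim nC^{|U_e|}.$$

Let $\Phi$ have as columns those $\phi_e$ with $|U_e|>n2^{-s}$. The successive sets $U_e$ containing a given vertex at least double in size, so each row of $\Phi$ has at most $s$ nonzeros. For $D^{-1}+\Phi\Phi^T$ we have $\lambda_{\max}\lesssim n^2$. Assigning the omitted terms to the smoother in Lemma 2.1(3) gives $\lambda_{\min}^{-1}\lesssim n^4C^{n2^{-s}}$.

Finally, take a uniform refinement of $\mathcal M_0$ with between $n$ and $s_0n$ vertices. Its matrix $\widehat A$ is a multiple of the identity up to a spectral factor $O(n)$. Let $S=D^{-1}$ and $\widehat B=\widehat A^{-1}$, and let $\Pi$ be the corresponding multiple of $\Phi$, padded with zero columns. ∎

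### 3.3. Triply periodic surfaces

For $d=2$ the Dirichlet energy is scale invariant, so small necks are not exponentially weak. The obstruction comes instead from the genus.

For even $\nu\ge4$, let $\mathcal M_h$ be the boundary of the union of the cubes $z+[0,1]^3$, over all $z\in\{0,\dots,\nu-2\}^3$ with at most one odd coordinate. This surface has genus $g=1+\nu^2(\nu-3)/4$, and the edges of its squares form the full grid graph on $n=\nu^3$ vertices [14, 17].

Cut each square along a diagonal. The resulting mesh is uniform and satisfies A3–A5. By the cotangent formula, $A_h$ is exactly the graph Laplacian $L$ of the three-dimensional grid. Its eigenvalues $0=\lambda_0<\lambda_1\le\cdots$ are the numbers $\sum_{i=1}^34\sin^2(\pi j_i/2\nu)$ with $0\le j_i<\nu$. Hence
$$\lambda_k\gtrsim(k/n)^{2/3}.\tag{3.1}$$

Let the auxiliary mesh be a shape-regular triangulation of a closed connected orientable surface of genus $g_0$, with valence at most $\Delta$ and at most $sn$ vertices. In this subsection constants may depend on $s$ and $\Delta$. Let $\widehat L$ be the Laplacian of its edge graph, and put $t=n/(g_0+1)$. We need two known facts about this graph.

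**Lemma 3.4.** *For $1\le m\le t$, one can delete $O(nm^{-1/2})$ edges so that every remaining component has at most $m$ vertices.*

*Proof.* A graph of genus at most $g_0$ and degree at most $\Delta$ on $\hat n$ vertices becomes planar after deleting $O(\sqrt{\Delta g_0\hat n})$ edges [6]. A planar graph splits into components of size at most $m$ after deleting $O(\hat nm^{-1/2})$ vertices [13]. Delete the edges at those vertices, and use $g_0\le n/m$. ∎

The second fact is a bound on discrete Steklov eigenvalues, cf. [19, 20]. We derive the form we need by the transfer method of [1].

**Lemma 3.5.** *Let $Y$ be a set of vertices and $g_0+1\le k\le|Y|$. On some $k$-dimensional space of vectors, $|u|_{\widehat L}^2\lesssim(k/|Y|)\|u\|_Y^2$.*

*Proof.* We use Hassannezhad's inequality [9], in the form given in [1, (5)]. On a closed orientable surface of genus $g_0$ with a conformal structure and a finite absolutely continuous measure $\sigma$, the $k$th min-max value of $\int|\nabla f|^2/\int f^2d\sigma$ is at most $C(g_0+k)$ divided by the mass of $\sigma$.

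Make all triangles equilateral with unit sides. Let $\sigma$ be the sum of the area measures of the stars of the vertices in $Y$. We obtain a $k$-dimensional space on which $\int|\nabla f|^2\lesssim(k/|Y|)\int f^2d\sigma$. Let $u(y)$ be the mean of $f$ over the star of $y$. The Poincaré inequality on stars gives
$$|u|_{\widehat L}^2\lesssim\int|\nabla f|^2,\qquad\int f^2d\sigma\lesssim\|u\|_Y^2+\int|\nabla f|^2.$$
If $k/|Y|$ is below a constant, the last term can be absorbed. This proves the inequality and the injectivity of $f\mapsto u$. Otherwise any $k$-dimensional space of vectors supported in $Y$ works. ∎

**Theorem 3.6.** *For this surface, every auxiliary mesh as above, and every $s$-sparse preconditioner,*
$$\kappa(BA_h)\gtrsim\Big(\frac g{g_0+1}\Big)^{\theta},\qquad\theta=2\cdot240^{-8s}.$$
*The constant depends only on $s$, $\Delta$ and the shape regularity of the auxiliary mesh.*

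*Proof.* We first find a range of scales over which most rows of $\Pi$ keep the same clustering of their nonzeros. The sums over these clusters must be small, or $\Pi$ would produce too many functions of low energy on the grid. Then $\Pi$ acts almost as a local difference operator, which is too weak on smooth residuals.

By (2.2) and spectral equivalence, we may assume $B=B_0$ and $\widehat A=\widehat L+\operatorname{diag}(\mu)$ with $\mu_y>0$. Normalize $\lambda_{\max}=1$. Lemma 2.1(1) gives
$$|\Pi u|_L\le\|u\|_{\widehat A}.\tag{3.2}$$
We repeatedly use the following fact: if a vector has a zero on a connected subgraph with $p$ vertices, the square of each of its entries there is at most $p-1$ times its energy on that subgraph. In particular, $\|v\|\le p|v|_L$ if $v$ has at most $p<n$ nonzeros. Since $\kappa\ge1$, we may assume that $t$ exceeds any given constant.

*Step 1: choice of scale.* For $0\le j\le8s$ put $m_j=t^{240^{j-8s}}$. Let $F_j$ be the union of the edge sets given by Lemma 3.4 for $m_j,\dots,m_{8s}$, so that $|F_j|\lesssim nm_j^{-1/2}$. The components left after deleting $F_j$ are the *$j$-pieces*. They have at most $m_j$ vertices and form nested partitions. Call a $j$-piece $P$ *free* if $\sum_{y\in P}\mu_y<1/m_j$. Every $j$-piece inside a free $(j+1)$-piece is free.

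Let $J_x$ be the support of row $x$ of $\Pi$. The number of free $j$-pieces meeting $J_x$ is nonincreasing in $j$. Call $x$ *bad at $j$* if this number drops from $j$ to $j+1$, or if $J_x$ contains a column whose number of nonzeros lies in $(m_j,m_{j+1}]$. Row $x$ is bad at most $2|J_x|$ times, so for some $j<8s$ at most $n/4$ rows are bad.

Fix this $j$, and write $m=m_j$ and $M=m_{j+1}=m^{240}$. Let $X$ be the set of rows that are not bad and have $|J_x|\le4s$. Then $|X|\ge n/2$, and for $x\in X$:

- (a) each free $j$-piece meeting $J_x$ lies in a free $(j+1)$-piece that contains no other $j$-piece meeting $J_x$;
- (b) each column in $J_x$ is *light* (at most $m$ nonzeros) or *heavy* (more than $M$ nonzeros).

There are at most $sn/M$ heavy columns.

Choose a vertex $y_P$ in each free $j$-piece $P$. Let $Qu$ equal $u(y_P)$ on $P$, and zero on pieces that are not free. A piece that is not free has a vertex where $u^2\le m\sum_P\mu_yu(y)^2$. Therefore
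$$\sum_y(1+\mu_y)\,(u-Qu)(y)^2\lesssim m^2\|u\|_{\widehat A}^2.$$
By (3.2), a light column $y$ has squared norm $\lesssim m^2(1+\mu_y)$. For $x\in X$ define
$$(Gu)_x=\sum_{P\text{ free}}G_{xP}\,u(y_P),\qquad G_{xP}=\sum_{y\in P\text{ light}}\Pi_{xy}.$$
Using (b) and the Cauchy–Schwarz inequality in each row, we obtain
$$\|\Pi u-Gu\|_X\lesssim m^2\|u\|_{\widehat A}\quad\text{if $u$ vanishes at the heavy columns.}\tag{3.3}$$
For each $P$, at most $m^2$ rows have $G_{xP}\ne0$.

*Step 2: at most $n/4$ rows of $X$ have a coefficient $|G_{xP}|>m^{-17}$.* Suppose otherwise, and choose such a piece $P_x$ for each of these rows. Select each $(j+1)$-piece independently with probability $1/(8s)$. With probability at least $1/(16s)$, the piece containing $P_x$ is selected and no other selected piece meets $J_x$. Fix an outcome in which this holds for a set $X'$ of $\gtrsim n$ rows.

Let $Y=\{y_{P_x}:x\in X'\}$, so that $|Y|\gtrsim n/m^2$. Let $W$ be the union of the $(j+1)$-pieces meeting $Y$. By (a) these pieces are free, and $(Gu)_x=G_{xP_x}u(y_{P_x})$ whenever $x\in X'$ and $u$ is supported in $W$. For such $u$,
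$$\|Gu\|_X\ge m^{-17}\|u\|_Y.\tag{3.4}$$

Let $Z$ consist of the heavy columns, the endpoints of the edges in $F_{j+1}$, and one arbitrary vertex. Every $(j+1)$-piece meets $Z$. Choose an integer $k\simeq nM^{-1/2}$ with $k\ge\max(|Z|,g_0+1)$. Since $m$ is large, $3k\le|Y|$.

Take the $3k$-dimensional space of Lemma 3.5, impose $u=0$ on $Z$, and multiply by $\mathbf 1_W$. The multiplication does not increase $|u|_{\widehat L}$ and preserves the values on $Y$. Those values determine $u$, by the inequality of that lemma. The mass term is now at most $|u|_{\widehat L}^2$, because each piece of $W$ is free and contains a zero. So on a space of dimension at least $2k$,
$$\|u\|_Y\gtrsim(|Y|/k)^{1/2}\|u\|_{\widehat A}\gtrsim m^{59}\|u\|_{\widehat A}.$$

For some nonzero $u$ in this space, $\Pi u$ is orthogonal to the first $k$ eigenvectors of $L$. By (3.1) and (3.2),
$$\|\Pi u\|\lesssim M^{1/6}\|u\|_{\widehat A}=m^{40}\|u\|_{\widehat A}.$$
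Together with (3.3) and (3.4) this gives $m^{42}\lesssim m^{40}+m^2$, which is false for large $m$.

*Step 3: a poorly corrected residual.* By Step 2, there is a set $X''\subset X$ of at least $n/4$ rows in which all $|G_{xP}|\le m^{-17}$. Hence $\|Gu\|_{X''}\lesssim m^{-16}\|u\|$.

Apply Lemma 3.4 with $m^{18}$. Let $Z'$ consist of the endpoints of the deleted edges, the heavy columns, and one arbitrary vertex. Then $|Z'|\lesssim nm^{-9}$, and $\|u\|\le m^{18}|u|_{\widehat L}$ if $u=0$ on $Z'$. For such $u$, (3.3) gives $\|\Pi u\|_{X''}\lesssim m^2\|u\|_{\widehat A}$.

Suppose that $r$ is supported in $X''$ and that $u=\widehat A^{-1}\Pi^Tr$ vanishes on $Z'$. Then
$$\|u\|_{\widehat A}^2=r^T\Pi u\lesssim m^2\|r\|\,\|u\|_{\widehat A}.$$
The smoother patches have bounded size and overlap, so Lemma 2.1(1) applied to a factor of each $S_z$ gives $\|S_0\|\lesssim1$. Therefore
$$r^TBr\lesssim m^4\|r\|^2.\tag{3.5}$$

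Partition the grid into at most $8n/\ell^3$ boxes of side $\ell=\lfloor cm^3\rfloor$, truncated at the boundary. At least $n/(8\ell^3)$ boxes contain at least $\ell^3/64$ points of $X''$. Keeping one residue class of box indices modulo three leaves at least $n/(216\ell^3)$ such boxes $E$, at mutual distance greater than $2\ell$ in the maximum norm. For small $c$ their number exceeds $|Z'|+1$. So some nonzero $r=\sum_E\alpha_E\mathbf 1_{E\cap X''}$ is orthogonal to $\mathbf 1$ and satisfies the conditions for (3.5).

Put $v=\sum_E\alpha_E\,(1-\operatorname{dist}_\infty(\cdot,E)/\ell)_+$. Then
$$r^Tv=\|r\|^2,\qquad|v|_L^2\lesssim\ell\sum_E\alpha_E^2\lesssim\ell^{-2}\|r\|^2.$$
Lemma 2.1(2) yields $\lambda_{\min}\lesssim m^4\ell^{-2}\simeq m^{-2}$. Finally $m^2\ge m_0^2=t^\theta$ and $n\ge g$. ∎

The Jacobi preconditioner gives $\kappa\lesssim n^{2/3}$ on this surface, so the growth is indeed polynomial. The threshold $g_0\simeq g$ cannot be raised, since $\mathcal M_h$ can serve as its own reference.

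## 4. Nonconforming and DG methods

We now drop A4 and take $\widehat A=A_h^1$, the linear element matrix on $\mathcal M_h$ itself.

### 4.1. Necks with a vertex of high valence

Suppose the two sides of a neck touch at a vertex. A continuous linear function is tied across the neck at that vertex, while a CR function is not. To keep $\mathcal M_h$ a manifold, the link of the vertex must be connected, so it must pass through all scales of the neck. We arrange this with a spiral.

**Lemma 4.1.** *For $d\ge2$, the necks can be chosen so that the chain is an embedded combinatorial manifold satisfying A3, A5, C1, and C2 for the CR space. Moreover, $z_i$ is a vertex, and the following hold with constants depending only on $d$.*

1. *The valence of $z_i$ is $\simeq k_i$, and all other valences are bounded.*
2. *For each $0\le j\le k_i$, some element at $z_i$ has diameter $\simeq2^{-j}$.*
3. *Each of the two neighboring beads is within $O(1)$ steps through faces of an element at $z_i$ of diameter $\simeq1$. On that element, $\chi_i$ has the same constant value as on the bead.*
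4. *Each element of neck $i$ is within $O(1)$ steps through faces of an element at $z_i$.*

*Proof.* *The solid.* Let $k=k_i$, and choose $\varepsilon>0$ with $k\varepsilon$ below a small constant. We build a solid $K^\flat$ in coordinates $(a,b,t)$ with $a,b\ge0$, and set
$$K=\{(q,t):(|q_1|,|q'|_\infty,t)\in K^\flat\}.$$

Let $\Gamma$ be the following axis-parallel path in the $(a,b)$-plane. It starts at $(2,2)$ in the direction of increasing $a$ and runs $k/4$ times counterclockwise around the square $[4,12]\times[2,10]$. Its $j$th side, $0\le j\le k$, is displaced inward by $j\varepsilon$. Side $k$, which again lies along the bottom, stops at $a=8$, and a final segment leads to $(8,4)$.

A height $H$ along $\Gamma$ starts at $-k-1$. It increases by one where each of the sides $0,\dots,k-1$ crosses the line $a=8$ or $b=6$, and so ends at $-1$. Let $\sigma$ denote signed distance to the right of $\Gamma$. Sweep along $\Gamma$, with mitred corners, the cross-section
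$$\underbrace{\{-\varepsilon\le\sigma\le0,\ t\le H\}}_{\text{fin}}\ \cup\ \underbrace{\{0\le\sigma\le1,\ H-2\le t\le H\}}_{\text{rim}}.$$
The solid $K^\flat$ is the swept set together with the two pillars at its ends,
$$P_0=[0,2]\times[0,4]\times(-\infty,-k],\qquad P_1=[6,10]\times[4,8]\times(-\infty,0].$$

The swept set does not meet itself. Fins of successive turns are $3\varepsilon$ apart. A rim projects outward, so it passes only over earlier turns. There $H$ is smaller by at least three, which leaves a vertical gap of at least one.

For very negative $t$, the section of $K^\flat$ is a polygonal disk that meets the axes exactly as $[0,2]\times[0,4]$ does. Hence the section of $K$ is a $d$-ball, whose boundary we call $\Lambda$. Near the origin, the boundary of $\overline{\Psi(K)}$ is a cone over the sphere $\Lambda$. So the chain is an embedded manifold.

*The mesh.* The facets of $K$ are axis-parallel, its vertices are within $O(k\varepsilon)$ of lattice points, and all its edges have length at least $1-O(k\varepsilon)$. At $\varepsilon=0$ the facets are tiled by lattice cubes, where we keep coincident sheets distinct. Give these cubes the Freudenthal triangulation. Then move each vertex by $O(k\varepsilon)$, in the variables $q$ only, onto the hyperplanes of its facets. This triangulates $\partial K$ and $\Lambda$.

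It remains to replace the infinitely many simplices near $t=-\infty$. For a vertex $v$ of $\Lambda$ put $T(v)=H(v)-5$. Here $H(v)$ is the height at the corresponding point of $\Gamma$, taking the smaller value at a jump, $-k-1$ on $P_0$, and $-1$ on $P_1$. On a simplex $f$ of $\Lambda$, the function $T$ varies by at most one. Let $T_f$ be its maximum there.

For each top-dimensional $f$, replace the mesh of $\overline{\Psi(f\times(-\infty,T_f])}$ by a single simplex with apex $0$. Then bisect those of its edges from $0$ that correspond to vertices with $T(v)<T_f$, in the increasing Freudenthal order of these vertices. On a face $f'\subset f$ with $T_{f'}=T_f$, this is the same rule applied to $f'$. On a face with $T_{f'}=T_f-1$, it produces the smaller cone together with the Freudenthal triangulation of the layer $f'\times[T_{f'},T_f]$. In both cases the result depends only on $f'$, so the mesh is conforming.

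*The properties.* At $\varepsilon=0$ there are finitely many pairs of adjacent elements up to similarity. All are nondegenerate, and the two elements of a pair do not overlap. Indeed, they lie on opposite sides of a face within one facet, or they come from two perpendicular facets, or they form the junction with a bead. Thus A3 and A5 persist when $k\varepsilon$ is small.

The elements at the apex correspond to the $\simeq k$ top-dimensional simplices $f$ of $\Lambda$ and have diameter $\simeq2^{T_f}$. Above level $T_f$, the wall over $f$ and the adjoining rim or pillar top contain only boundedly many layers. This gives C1 and items 1, 2 and 4. The elements in item 3 lie on the copies of $P_1$.

The hyperplane $x_1=i\ell'$ cuts no element. The $(d-1)$-faces it contains come from $P_0$, so there are $O(1)$ of them, of diameter $\simeq2^{-k}$. Let $\chi_i$ be the CR function with value $1$ at face barycenters with $x_1\le i\ell'$ and $0$ at the others. It varies only on elements adjacent to those faces. This proves C2 and completes item 3. ∎

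Since CR functions belong to the DG space, C2 holds there too.

### 4.2. Two-level preconditioners

Let $A$ be $\mathcal A_h$ or $\mathbb A_h$, and let $\mathcal I$ be the inclusion of $V_h$. The additive preconditioner of [12] is
$$\mathcal B=\mathcal S+\mathcal IB_h\mathcal I^T,\qquad\|v\|_{\mathcal S^{-1}}\simeq\|h^{-1}v\|_{L^2}.$$

**Theorem 4.2.** *Let $\mathcal T_h$ satisfy A3, with valence at most $N_0$ and Poincaré constant at most one, and let $B_h=(A_h^1)^{-1}$. Then*
$$\kappa(\mathcal BA)\lesssim N_0^2\,C^{(d-2)N_0}.$$
*Conversely, for every sufficiently large $N_0$ there is such a mesh, which also satisfies A5 and has $N\simeq N_0$, on which every SPSD $B_h$ gives*
$$\kappa(\mathcal BA)\gtrsim\begin{cases}N_0^2,&d=2,\\ e^{cN_0},&d\ge3.\end{cases}$$

*Proof.* For the upper bound we track the constants in the averaging argument of [10, 12]. Given $v$, define $w\in V_h$ at each vertex $z$ by the value of $v$ on one element at $z$. Any two elements at $z$ are joined through faces by at most $N_0$ elements at $z$, whose diameters differ by a factor of at most $C^{N_0}$. By (2.1),
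$$\|h^{-1}(v-w)\|_{L^2}^2\simeq\sum_z\sum_{\tau\ni z}h_\tau^{d-2}\big|v|_\tau(z)-w(z)\big|^2\lesssim N_0^2C^{(d-2)N_0}|v|_A^2.\tag{4.1}$$
Let $\bar w$ be the mean of $w$. The inverse and Poincaré inequalities give the same bound for $\|w-\bar w\|_{A_h^1}^2$. Apply Lemma 2.1(3) to $v-\bar w=(v-w)+(w-\bar w)$, and note that $\lambda_{\max}\lesssim1$.

For the lower bound, testing with one basis function shows that the smoother alone gives $\lambda_{\max}\gtrsim1$. Hence Lemma 2.1(3) implies, for every nonconstant $v$,
$$\kappa(\mathcal BA)\gtrsim|v|_A^{-2}\inf_{w\in V_h}\|h^{-1}(v-w)\|_{L^2}^2.$$
Take the chain of Lemma 4.1 with $m=2$ and $\ell\simeq N_0$. In the sum in (4.1), keep only the terms with $z=z_1$.

If $d\ge3$, let $v=\chi_1$. By Lemma 4.1(3), the sum is $\gtrsim w(z)^2+(1-w(z))^2\ge\frac12$, while $|v|_A^2\lesssim2^{-(d-2)\ell}$.

If $d=2$, let $v$ be the CR function with value $\log_2|e|$ at the midpoint of each edge $e$. By A3, $|v|_A^2\lesssim N\simeq\ell$ and $v|_\tau(z)=\log_2h_\tau+O(1)$. By Lemma 4.1(2), whatever the value of $w(z)$, there are $\gtrsim\ell$ elements at $z$ with $\big|v|_\tau(z)-w(z)\big|\gtrsim\ell$. The sum is therefore $\gtrsim\ell^3$, and $\kappa(\mathcal BA)\gtrsim\ell^2$. ∎

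### 4.3. Arbitrary sparse transfers

One neck can be repaired by one extra coarse vector. A chain of necks rules out every repair within the class (1.1) with fixed $s$.

**Theorem 4.3.** *Let $d\ge3$ and $s\ge1$. There are meshes with arbitrarily large maximal valence $N_0$, satisfying A3 and A5 with constants depending only on $d$, on which every $s$-sparse preconditioner with $\widehat A=A_h^1$ satisfies*
$$\kappa(BA)\ge c_s\exp(cN_0/s),\qquad A\in\{\mathcal A_h,\mathbb A_h\},$$
*where $c_s>0$ may also depend on $s$.*

*Proof.* Take the chain of Lemma 4.1 with the least power of two $m\ge2C_0^s$, and with $\ell\ge60s$. Then $N_0\simeq\ell\log_2m\simeq s\ell$ and $N\simeq C_0^s\ell$.

Fix a vertex $y_0$ on a bead. By Lemma 4.1(3), all beads and all apexes $z_i$ are connected by edges of elements of diameter $\simeq1$. By Lemma 4.1(4), each vertex $y$ of an element $\tau$ is therefore joined to $y_0$ by $O(N)$ edges of elements of diameter $\gtrsim h_\tau$. If $w\in V_h$ and $w(y_0)=0$, this gives
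$$h_\tau^{d-2}w(y)^2\lesssim N|w|_{A_h}^2.$$
Sum over $\tau$ and $y$, and use that the mass matrix is equivalent to its diagonal. We obtain $\widehat D\lesssim N^2\widehat A$ on a subspace of codimension one. Proposition 3.1 with $n_0=1$ yields $\kappa(BA)\gtrsim N^{-7}2^{(d-2)\ell}$, which implies the claim. ∎

## 5. Concluding remarks

The local assumptions A3–A5 cannot replace A1 and A2 in the reduction to a reference polyhedron, for any transfer of bounded sparsity and any local smoother. Assumption A4 cannot be removed from the two-level reduction of CR and DG elements to linear elements. In both cases our examples lose a polynomial factor on surfaces and an exponential factor on hypersurfaces of higher dimension.

The geometry of the examples varies with $N$, so they do not conflict with the uniform bounds of [12] on a fixed smooth surface. The results concern condition numbers of the additive form (1.1). They do not bound iteration counts from below, and they do not apply to multilevel solvers that build their own hierarchy on $\mathcal M_h$. The exponent $\theta$ in Theorem 3.6 is very small, and we do not claim that it is sharp.
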